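# Confluence of Optimal Trajectories in a Differential Inclusion Problem

Claude

*Autonomous unpublished manuscript*

For the functional $\int(\frac12|\dot y|^2+\varphi(t,y))\,dt$, $y\in\mathbb R^d$, we construct a Lipschitz running cost whose optimal trajectories, with their end points removed, all lie on countably many curves. The adjoint inclusion is multivalued at every interior instant of every optimal trajectory. The same confinement occurs for costs of class $C^{1,\alpha}$ with $\alpha<1/2$. When $d\le3$ it is impossible for $\alpha>1/2$.

## Introduction

Consider the problem

$$\text{minimize }\Big\{g(x(0),x(1))+\int_0^1\varphi(x(t))\,dt\ :\ \dot x\in F(x)\Big\},$$

where $\varphi$ is Lipschitz. Under a surjectivity hypothesis, the maximum principle of Frankowska [6] attaches to a solution $z$ an arc $q$ such that

$$-\dot q(t)\in\partial_a\varphi(z(t))+DF(z(t),\dot z(t))^*(q(t)).\tag{0.1}$$

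The asymptotic gradient $\partial_a\varphi$ reduces to the derivative wherever the latter exists, hence almost everywhere. Clarke's gradient, in contrast, can be large everywhere [2]. One may therefore hope to improve (0.1) in two ways:

(a) the inclusion should be an equation along most optimal trajectories, or at least along some;

(b) most trajectories satisfying the necessary conditions should be optimal for a short time.

We show that both statements fail even when $F$ is constant. Take $x=(s,y,c)\in\mathbb R\times\mathbb R^d\times\mathbb R$ and

$$F=\{(1,u,\tfrac12|u|^2):u\in\mathbb R^d\},\qquad \varphi=\varphi(s,y),\qquad g=c(1)-c(0)+g_0(s(0),y(0),y(1)).$$

Whatever $g_0$ is, the component $y$ of a solution, parametrized by $s$, minimizes

$$J_\varphi(y)=\int\big(\tfrac12|\dot y|^2+\varphi(t,y)\big)\,dt\tag{0.2}$$

among arcs with the same ends. If $\pi$ denotes the projection onto the $y$ coordinates, (0.1) and the transversality condition give

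$$\ddot y(t)\in\pi\,\partial_a\varphi(t,y(t)).\tag{0.3}$$

For every $d\geq1$ we construct a Lipschitz $\varphi$ for which countably many curves contain the interiors of all minimizers of (0.2), for all time intervals and all end points. On these curves the right-hand side of (0.3) contains a ball. The confinement persists for costs of class $C^{1,\alpha}$, $\alpha<1/2$, although (0.3) then has a classical solution through every point with every velocity.

In the other direction, let $\varphi$ be bounded in $C^{1,\alpha}$ with $\alpha>\max(\frac12,\frac{d-1}{d+1})$. We prove that, at any given time, almost every position and velocity is taken by a short minimizer. The exponent $1/2$ is thus sharp for $d\le3$. We do not settle the range $\frac12\le\alpha\le\max(\frac12,\frac{d-1}{d+1})$.

For costs of class $C^{1,1}$, statement (b) is classical. Hartman and Wintner [9] gave $C^{1,\alpha}$ metrics with an exceptional geodesic that is nowhere minimizing (see [11]). Zamfirescu [14] showed that, in the sense of category, most points of most convex surfaces are interior to no geodesic. Confinement of all geodesics to a set of dimension one is known for random fractal metrics such as the Brownian map [10]. We know of no earlier example with a Lipschitz or $C^1$ cost.

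Champagnat and Jabin [4] constructed a flow for Newton's equation with a bounded force in $H^{3/4}$. They also observed that below half a derivative a corrugated potential is strongly amplified at a turning point. Lemma 3.2 exploits the same mechanism. The exponent $1/2$ also appears for random first order equations [5]. These two works concern the Cauchy problem rather than optimality.

Section 1 contains definitions and a trapping lemma. In section 2 we state the theorems and reduce the construction to a local problem, which is solved in section 3. Section 4 proves the positive result.

## 1. Optimal arcs and grooves.

Let $E_1$ be the space of bounded Lipschitz functions on $\mathbb R\times\mathbb R^d$. For $1<p<2$ let $E_p$ be the space of bounded $C^1$ functions with bounded, $(p-1)$-Hölder gradient. The usual norms are written $\|\cdot\|_p$, and $\nabla$ is the gradient in $y$.

An arc $y\in W^{1,2}(a,b)$, $a<b$, is *$\varphi$-optimal* if it minimizes $J_\varphi$ among arcs with the same ends. For bounded continuous $\varphi$ such arcs exist, and their subarcs are optimal. Set

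$$\mathrm{Opt}(\varphi)=\{(t,y(t)) : y\text{ is }\varphi\text{-optimal on some }[a,b],\ a<t<b\}.$$

For a compact interval $H$, let $\mathcal A(H,R)$ be the set of arcs on $H$ with $|y|\le R$ and $|\dot y|\le R$. It is compact for uniform convergence. We use two standard facts.

**(1.1)** If $\varphi$ is $L$-Lipschitz in $y$, an optimal arc satisfies $|\int\langle\dot y,\dot w\rangle|\le L\int|w|$ for all $w$ vanishing at the ends. Hence $y\in C^{1,1}$ and $|\ddot y|\le L$. Where $\varphi$ is $C^1$ we have $\ddot y=\nabla\varphi(t,y)$.

**(1.2)** If $\varphi_k\to\varphi$ and $y_k\to y$ uniformly and $y_k$ is $\varphi_k$-optimal, then $y$ is $\varphi$-optimal. This follows from lower semicontinuity, after correcting the ends of a competitor by affine functions.

For Lipschitz $\varphi$ put $i_+\varphi(x)(v)=\limsup_{h\to0+}(\varphi(x+hv)-\varphi(x))/h$. The asymptotic gradient of [6] is the compact convex set $\partial_a\varphi(x)$ with support function

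$$\sup_{v'}\,[\,i_+\varphi(x)(v+v')-i_+\varphi(x)(v')\,]\ \geq\ i_+\varphi(x)(v).\tag{1.3}$$

For a closed set $\Gamma\subset\mathbb R^{1+d}$ let $\rho_\Gamma=\min(1,\operatorname{dist}(\cdot,\Gamma))$. The regularized distance $\Delta$ of [13, Ch. VI, Theorem 2] is smooth off $\Gamma$ and comparable to the distance. Its derivatives of order $i$ are $O(\Delta^{1-i})$, and all constants are independent of $\Gamma$. A fixed multiple $D_\Gamma$ of $(\Delta/(1+\Delta))^p$ is therefore smooth off $\Gamma$ and satisfies

$$\rho_\Gamma^p\le D_\Gamma\le C\rho_\Gamma^p,\qquad\|D_\Gamma\|_p\le C,\qquad C=C(d,p).\tag{1.4}$$

**(1.5) Definition.** Fix $1\le p<2$. An arc $\gamma$ is a *groove* of $\varphi$ on a compact interval $I$ if it is $C^2$ on $I$ and, for some $c_1,c_2,\omega>0$,

$$c_1|u|^p\le\varphi(t,\gamma(t)+u)-\varphi(t,\gamma(t))-\langle\ddot\gamma(t),u\rangle\le c_2|u|^p$$

in the tube $\{t\in I,\ |u|\le\omega\}$.

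A pair $(\varphi,\Gamma)$ is *admissible* if:

- $\Gamma$ is a finite union of graphs of $C^{1,1}$ arcs;
- $\varphi\in E_p$ is smooth off $\Gamma$;
- each of these arcs is a groove on some subinterval of every interval of its domain.

**(1.6) Lemma.** *Let $\gamma$ be a groove on $I$. Let $\theta$ be continuous, with $|\theta(t,\gamma(t)+u)|\le\frac12c_1|u|^p$ in the tube. Let $y$ minimize $J_{\varphi+\theta}$ among arcs in the tube with the same ends. There is $A=A(c_1,c_2,p)$ such that, if*

$$\max_I|y-\gamma|^{1-p/2}\le|I|/A,$$

*then $y=\gamma$ at the midpoint of $I$.*

*Proof.* Put $\beta=1-p/2$. An integration by parts shows that $u=y-\gamma$ minimizes an energy $\int(\frac12|\dot u|^2+G(t,u))$, where $G$ is comparable to $|u|^p$.

Suppose that $|u|\le m\le\omega$ at both ends of an interval of length at least $2m^\beta$. Comparison with the arc that goes linearly to $0$ in time $m^\beta$ from each end bounds the energy on that interval by $Cm^{1+p/2}$.

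Now let $|u|\le m$ on an interval $I'$. Remove a piece of length $A_0m^\beta$ from each end, and assume that what remains has length at least $2m^\beta$. By the energy bound, each removed piece contains a point where $|u|\le\kappa m$, with $\kappa=(C/A_0)^{1/p}$. Between these two points the energy is at most $C(\kappa m)^{1+p/2}$.

A passage of $|u|$ from $m/4$ to $m/2$ costs at least $c\int|u|^{p/2}|\dot u|\geq c'm^{1+p/2}$. For a large $A_0\geq1$ it follows that $|u|\le m/2$ on what remains of $I'$.

Take $A=4A_0/(1-2^{-\beta})$ and iterate, starting from $I$ and $m=\max_I|u|$. The total length removed at each end is at most $|I|/4$. Hence $u=0$ on the middle half of $I$. ∎

## 2. The main theorems.

**(2.1) Theorem.** *Let $d\geq1$, $1\le p<3/2$ and $\varepsilon>0$. Let $\varphi_0$ be smooth and bounded together with all its derivatives. There exists $\varphi\in E_p$ with $\|\varphi-\varphi_0\|_p\le\varepsilon$ such that:*

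*(i) $\mathrm{Opt}(\varphi)$ is contained in a countable union of graphs of $C^{1,1}$ arcs;*

*(ii) one countable set meets the graph of every $\varphi$-optimal arc;*

*(iii) if $p=1$, then $\pi\,\partial_a\varphi(x)$ has nonempty interior in $\mathbb R^d$ for every $x\in\mathrm{Opt}(\varphi)$.*

**(2.2) Theorem.** *Let $\max(\frac32,\frac{2d}{d+1})<p<2$, $\varphi\in E_p$ and $t_0\in\mathbb R$. For almost every $(y_0,v_0)\in\mathbb R^{2d}$ there is a $\varphi$-optimal arc, defined on a neighborhood of $t_0$, with $y(t_0)=y_0$ and $\dot y(t_0)=v_0$. In particular $\mathrm{Opt}(\varphi)$ has full measure.*

*Remark.* The set $\mathrm{Opt}(\varphi)$ also contains the interiors of all local minimizers for the $W^{1,\infty}$ norm. Indeed such an arc satisfies the bound in (1.1). Replacing a piece of duration $h$ by an optimal arc changes it by $O(h)$ in that norm, so its short pieces are optimal.

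*Proof of Theorem 2.1.* We reduce the statement to the local Theorem 3.1. The perturbations $\theta$ below are continuous.

*Step 1.* Let $(\varphi,\Gamma)$ be admissible, $H$ a compact interval, $n\geq1$ and $\varepsilon'>0$. We claim that there are an admissible pair $(\varphi',\Gamma')$ with $\Gamma\subset\Gamma'$, a finite set $P$ and $\delta>0$ such that

$$\|\varphi'-\varphi\|_p\le\varepsilon',\qquad|\varphi'-\varphi|\le\varepsilon'\rho_\Gamma^p,\tag{2.3}$$

and

**(2.4)** if $|\theta|\le\delta\rho_{\Gamma'}^p$, every $(\varphi'+\theta)$-optimal arc of $\mathcal A(H,n)$ passes through $P$.

The arcs of $\mathcal A(H,n)$ whose graphs lie in $\Gamma$ form a compact set, and each coincides with a groove on some interval. By Lemma 1.6 there are an open neighborhood $\mathcal U$ of this set, a finite set $P'$ and $\delta'>0$ such that every $(\varphi+\theta)$-optimal arc of $\mathcal U$ passes through $P'$ when $|\theta|\le\delta'\rho_\Gamma^p$. We shall have $P'\subset P$ and $\varepsilon',\delta\le\delta'/2$. This gives (2.4) in $\mathcal U$.

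The remaining arcs form a compact set $\mathcal A_1$. There are $\kappa>0$ and finitely many interior times $t_i\in H$ such that each $y\in\mathcal A_1$ satisfies $\rho_\Gamma(t_i,y(t_i))>2\kappa$ for some $i$. We intercept these arcs by disjoint boxes.

For small $\varrho>0$, split the lattice $\varrho d^{-1/2}\mathbb Z^d$ into $Q=Q(d)$ classes, the points of each class being more than $14\varrho$ apart. Put $R=40Qn$ and $r=2\varrho/R$. Consider a time $t_i$ and a lattice point $y_*$ of class $l\in\{1,\dots,Q\}$ with $|y_*|\le n+1$ and $\rho_\Gamma(t_i,y_*)>\kappa$. Put $t_*=t_i+10lr$ and $b=\nabla\varphi(t_*,y_*)$, and introduce coordinates $(s,z)$ by

$$t=t_*+rs,\qquad y=y_*+rz+\tfrac12r^2s^2b.$$

The inner box is $\{|s|\le3,\ |z|\le2R\}$ and the outer box is $\{|s|\le4,\ |z|\le3R\}$.

For small $\varrho$ the outer boxes are disjoint, lie over $H$, and stay in a fixed compact set disjoint from $\Gamma$. If $y\in\mathcal A_1$, then $|y(t_i)-y_*|\le\varrho/2$ for one of the pairs $(t_i,y_*)$. The arc moves by less than $\varrho$ between $t_i$ and $t_*+3r$. In the coordinates of that box it therefore belongs to $\mathcal A([-3,3],R)$.

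Fix a smooth cutoff $\zeta(s,z)\geq0$, equal to $1$ on the inner box and supported inside the outer one. Let $T$ be the first order Taylor polynomial of $\varphi$ at $(t_*,y_*)$, and let $(\psi,\Lambda)$ be given by Theorem 3.1. On each outer box set

$$\varphi'=\varphi+\zeta\,(T-\varphi)+\zeta\,\psi(s,z),$$

and set $\varphi'=\varphi$ elsewhere. The sum of the terms $\zeta(T-\varphi)$ has norm $O(\varrho^{2-p})$ in $E_p$. Choosing first $\varrho$ and then $\|\psi\|_p$ small gives (2.3).

Let $\Gamma'$ be the union of $\Gamma$ and the copies of $\Lambda$. These copies consist of arcs with acceleration $b$, so $(\varphi',\Gamma')$ is admissible. Since

$$\tfrac12|z'+rsb|^2+r\langle b,z\rangle=\tfrac12|z'|^2+r\langle b,sz\rangle'+\tfrac12r^2s^2|b|^2,$$

the functionals $J_{\varphi'+\theta}(y)$ and $rJ_{\psi+\theta}(z)$ differ in an inner box by a quantity depending only on the ends. Moreover $\rho_{\Gamma'}\le C\rho_\Lambda$ there. Thus Theorem 3.1 gives (2.4) in $\mathcal A_1$ for small $\delta$.

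*Step 2.* Enumerate the pairs $(H,n)$ with $H$ rational and $n$ a positive integer. Start from $(\varphi_0,\emptyset)$. At stage $j$, apply Step 1 to $(\varphi_{j-1},\Gamma_{j-1})$ and the $j$-th pair, with tolerance $\varepsilon_j$. This gives $(\varphi_j',\Gamma_j')$, a number $\delta_j$ and a finite set. Let $P_j$ be the union of the finite sets obtained so far.

Join any two points of $P_j$ having different times by one $\varphi'_j$-optimal arc. Let $\Gamma_j$ be the union of $\Gamma_j'$ and the graphs of these arcs, and put

$$\varphi_j=\varphi_j'+\eta_jD_{\Gamma_j},\qquad\eta_j>0.$$

We check that $(\varphi_j,\Gamma_j)$ is admissible. Given one of its arcs $\gamma$ and an interval, shrink the interval until every other arc either coincides with $\gamma$ on it or misses $\gamma$ there.

- If $\gamma$ coincides with an arc of $\Gamma'_j$, it is a groove of $\varphi_j'$ on a subinterval. By (1.4) it remains one for $\varphi_j$.
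- Otherwise $\varphi_j'$ is smooth near this piece and $\ddot\gamma=\nabla\varphi_j'$. The expression in Definition 1.5 is then $O(|u|^2)$ for $\varphi'_j$, while $D_{\Gamma_j}(t,\gamma(t)+u)$ is comparable to $|u|^p$ on a smaller interval.

The sets $\Gamma_j$ increase. By (1.4) and (2.3), we can choose $\varepsilon_1,\eta_1,\varepsilon_2,\eta_2,\dots$ successively so small that $\varphi_j$ converges in $E_p$ to some $\varphi$ with $\|\varphi-\varphi_0\|_p\le\varepsilon$ and

$$\tfrac12\eta_j\rho_{\Gamma_j}^p\le\varphi-\varphi_j'\le\delta_j\rho_{\Gamma_j}^p\qquad\text{for all }j.\tag{2.5}$$

By (1.1), (2.4) and (2.5), a $\varphi$-optimal arc meets $\bigcup P_j$ during every time interval. This proves (ii).

Let $y$ be a $\varphi$-optimal arc joining two points of $P_j$, and let $\gamma$ be the arc chosen for them at stage $j$. Then

$$J_{\varphi'_j}(\gamma)=J_\varphi(\gamma)\geq J_\varphi(y)\geq J_{\varphi_j'}(\gamma)+\tfrac12\eta_j\int\rho_{\Gamma_j}^p(t,y)\,dt.$$

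Hence the graph of $y$ lies in $\Gamma_j$. Every interior point of an optimal arc lies between two points of some $P_j$. Thus $\mathrm{Opt}(\varphi)\subset\bigcup\Gamma_j$, which proves (i).

*Step 3.* Let $p=1$ and $x=(t,y)\in\Gamma_j$. By construction, $\varphi_j'$ is a smooth function plus finitely many nonnegative functions, each smooth where it is positive. So $\varphi_j'$ is touched from below at $x$ by a smooth function.

Near $x$ the set $\Gamma_j$ consists of Lipschitz graphs through $x$. Hence $\rho_{\Gamma_j}(t,y+u)\geq c|u|$ for small $u$. By (2.5) there are $\xi\in\mathbb R^d$ and $c'>0$ such that

$$\varphi(t,y+u)\geq\varphi(t,y)+\langle\xi,u\rangle+c'|u|\qquad\text{for small }u.$$

By (1.3), $\pi\,\partial_a\varphi(x)$ contains the ball of center $\xi$ and radius $c'$. ∎

*Remark.* The last inequality shows that even the Fréchet subdifferential of $\varphi(t,\cdot)$ at $y$ contains a ball. No generalized gradient containing it can turn (0.3) into an equation.

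**(2.6) Corollary.** *Let $1\le p<3/2$, and let $E_p^0$ be the closure in $E_p$ of the functions $\varphi_0$ allowed in Theorem 2.1. For all $\varphi$ in a residual subset of $E_p^0$, the set $\mathrm{Opt}(\varphi)$ has Hausdorff dimension one.*

*Proof.* Take rational compact intervals $H'\subset\operatorname{int}H$ and an integer $n$. Let $K(\varphi)$ be the union of the graphs over $H'$ of the optimal arcs of $\mathcal A(H,n)$. By (1.2), $K(\varphi)$ is compact and upper semicontinuous in $\varphi$.

The condition that its $(1+1/i)$-dimensional Hausdorff content be less than $1/i$ is therefore open. It is dense by Theorem 2.1, applied with an exponent in $]p,3/2[$. Intersect over $H,H',n,i$. ∎

## 3. The local problem.

Fix $1\le p<3/2$ and $R\geq1$, and let $B=[-3,3]\times\{|y|\le2R\}$.

**(3.1) Theorem.** *For every $0<\varepsilon\le1/5$ there are an admissible pair $(\psi,\Lambda)$, a finite set $P$ and $\delta>0$ with the following properties.*

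*(i) $\Lambda$ is a finite union of segments interior to $B$, and $\|\psi\|_p\le\varepsilon$. The function $\psi$ is the sum of a smooth function and a nonnegative function vanishing on $\Lambda$.*

*(ii) Let $\theta$ be continuous with $|\theta|\le\delta\rho_\Lambda^p$ on $B$. If $y\in\mathcal A([-3,3],R)$ minimizes $J_{\psi+\theta}$ among arcs in $B$ with the same ends, then $y$ passes through $P$.*

The proof rests on two lemmas. For scalar $y$ put

$$V_k(t,y)=Kk^{-3/2}\cos k(y-h(t)),\qquad h(t)=\frac{2R}{\pi}\sin\pi t.$$

An arc feels this cost essentially where it is tangent to a level curve. Optimality forces these tangencies into the wells, and hyperbolicity follows as in the anti-integrable limit [1].

**(3.2) Lemma.** *There is $K=K(R)$ such that the following holds for all large $k$. Let $j\in\mathbb Z$, and let $y$ and $y+w$ be $V_k$-optimal on $[j-1,j+2]$, with $|\dot y|\le R$ and $|w|\le k^{-2}$. Then*

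$$\max_{[j,j+1]}|w|\le\tfrac12\max_{[j-1,j+2]}|w|.$$

*Proof.* Suppose that $y_k,w_k$ violate the conclusion along a sequence $k\to\infty$. By periodicity we may fix $j$, and we pass to subsequences freely.

Since $\ddot y_k=O(k^{-1/2})$, the derivative of $x_k=y_k-h$ converges in $C^1$ to $v-2R\cos\pi t$ for some $|v|\le R$. This limit has exactly one zero $\tau_l$ in each of the three unit intervals. The zero is simple and lies in the middle third.

We claim that

$$\sqrt k\,e^{ikx_k(t)}dt\ \longrightarrow\ \sum_{l=1}^3a_le^{i\phi_l}\delta_{\tau_l},\qquad a_l=\big(2\pi/|\ddot h(\tau_l)|\big)^{1/2}\geq R^{-1/2},\tag{3.3}$$

for some phases $\phi_l$, in the sense that the primitives are uniformly bounded and converge off the $\tau_l$. Within distance $Ak^{-1/2}$ of a critical point of $x_k$, rescaling gives in the limit a truncated Fresnel integral times a phase. Elsewhere $|\dot x_k|$ is at least a constant times the distance to the critical points, and $\ddot x_k$ is bounded. One integration by parts bounds that contribution by $O(1/A)$. Letting $A\to\infty$ proves (3.3).

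Let $b$ be a fixed smooth bump supported in the $l$-th unit interval and equal to $1$ on its middle third. Put $C_0=\frac12\int\dot b^2$. For real $\vartheta$, optimality and the Euler equation give

$$0\le k^2\big[J_{V_k}(y_k+\vartheta b/k)-J_{V_k}(y_k)\big]=C_0\vartheta^2+K\sqrt k\,\operatorname{Re}\int e^{ikx_k}\big(e^{i\vartheta b}-1-i\vartheta b\big)dt.$$

In the limit,

$$0\le C_0\vartheta^2+Ka_l\big[\cos(\phi_l+\vartheta)-\cos\phi_l+\vartheta\sin\phi_l\big].$$

Taking $\vartheta=\pm2\pi$ gives $|\sin\phi_l|\le2\pi C_0/(Ka_l)$. Adding the inequalities for $\vartheta=\pm\pi$ gives $\cos\phi_l\le\pi^2C_0/(2Ka_l)$. Hence, if $K$ is large in terms of $R$,

$$\kappa_l:=-Ka_l\cos\phi_l\geq9.$$

Since $|w_k|\le k^{-2}$, we have $\ddot w_k=Q_kw_k$ with $Q_k=-K\sqrt k\cos kx_k+O(k^{-1/2})$. Let $G_k$ be the primitive of $Q_k$ vanishing at $j-1$, and put $z_k=\dot w_k-G_kw_k$. Then

$$\dot w_k=z_k+G_kw_k,\qquad\dot z_k=-G_k(z_k+G_kw_k).$$

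By (3.3) the coefficients of this linear system are bounded and converge in $L^1$. After normalizing the initial data, $w_k$ converges uniformly to a nonzero solution of $\ddot w=\sum\kappa_lw(\tau_l)\delta_{\tau_l}$.

The function $|w|$ is convex, and $|w|''\geq9\sum|w(\tau_l)|\delta_{\tau_l}$. Let $n\in\{j,j+1\}$, and let $\tau',\tau''$ be the two points $\tau_l$ adjacent to $n$. Then

$$|w(n-1)|+|w(n+1)|-2|w(n)|\geq3\big(|w(\tau')|+|w(\tau'')|\big)\geq3|w(n)|.$$

Thus $\max_{[j,j+1]}|w|\le\frac25\max|w|$, a contradiction. ∎

Now put $m=\lceil\log^2k\rceil$ and, for $y\in\mathbb R^d$,

$$\psi_k(t,y)=\sum_{i=1}^dV_k(2mt,2my_i).$$

This function has period $1$ in $t$, and $\|\psi_k\|_p\le Ck^{-3/2}(km)^p\to0$. This is where $p<3/2$ is used.

**(3.4) Lemma.** *For large $k$ there is a set $Y_k\subset\{|y|\le R\}$ with at most $k^{10d}$ points such that $\operatorname{dist}(y(1/2),Y_k)\le2^{-m}$ for every $\psi_k$-optimal arc $y\in\mathcal A([0,1],R)$.*

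*Proof.* After dilation by $2m$, each coordinate of $y$ is a $V_k$-optimal arc on $[0,2m]$, bounded by $2mR$ and of speed at most $R$. Take a grid of mesh $k^{-2}/(2R+2)$ in $[0,2m]\times[-2mR-1,2mR+1]$. It has $N\le k^5$ points. Classify the scalar arcs by the set of grid points strictly below their graphs.

No three grid points can be split in all eight ways by these sets. This is clear if two of them have the same time. Otherwise two arcs would cross twice, at interior times. Exchanging the pieces between the crossings would give an optimal arc contradicting uniqueness for the smooth Euler equation.

By Sauer's lemma [12], a family of subsets of an $N$-point set with this property has at most $1+N+\binom N2$ members. So there are at most $k^{10}$ classes.

Two arcs of the same class differ everywhere by at most $k^{-2}$. Applying Lemma 3.2 repeatedly, they differ by at most $2^{1-m}k^{-2}$ at time $m$. Classify the arcs in $\mathbb R^d$ coordinate by coordinate, and let $Y_k$ contain one value $y(1/2)$ from each nonempty class. ∎

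*Proof of Theorem 3.1.* Constants are independent of $k$. Put $\sigma=2^{-m/2}$, which tends to zero faster than any power of $1/k$.

*Step 1. Construction.* Let $V=\chi(t)\psi_k$, where $\chi$ is smooth, vanishes on $[-1,1]$ and equals $1$ for $|t|\geq2$. For $a,b\in Y_k$ choose a $V$-optimal arc $\gamma_{ab}$ from $(-5/2,a)$ to $(5/2,b)$. It is close to its chord, and it is affine on $[-1,1]$. Round the coefficients of this affine function to $\sigma\mathbb Z^d$ and call the result $\ell_{ab}$.

We obtain $N\le k^{20d}$ distinct lines with bounded slopes. Let $\Lambda$ be the union of their graphs over $[-3/4,3/4]$, and set

$$\psi=V+\eta\,\chi_1(t)D_\Lambda.$$

Here $\chi_1\geq0$ is smooth, positive exactly on $]-3/4,3/4[$, and equal to $1$ on $[-1/2,1/2]$. By (1.4) we can fix $\eta>0$ so that (i) holds for all large $k$. The pair $(\psi,\Lambda)$ is admissible because distinct lines meet at most once.

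For any two distinct lines there is a time $t'$ such that $|\ell(t)-\ell'(t)|\geq\sigma\min(1,|t-t'|)$. Hence there is an interval $I\subset[-1/2,1/2]$ of length $\tau=1/(3N^2+3)$ on which the lines are at least $2\omega$ apart, where $\omega=\sigma\tau/2$. Each line is a groove on $I$, with width $\omega$ and with $c_1,c_2$ independent of $k$.

*Step 2. An energy bound.* Let $y\in\mathcal A([-3,3],R)$ be $\psi$-optimal. Lemma 3.4, applied on $[-3,-2]$ and $[2,3]$, gives $a,b\in Y_k$ within $\sigma^2$ of $y(-5/2)$ and $y(5/2)$. In this step, actions are computed on $[-5/2,5/2]$.

Modify $\gamma_{ab}$ inside $[-1,1]$ so that it follows $\ell_{ab}$ on $[-3/4,3/4]$. Since $\gamma_{ab}$ is affine and $V=0$ there, this costs $O(\sigma^2)$. Correcting its ends on $2\le|t|\le5/2$ also costs $O(\sigma^2)$. Thus

$$J_\psi(y)\le J_V(\gamma_{ab})+C\sigma^2.$$

Let $\bar y$ be the chord of $y$ over $[-1,1]$. Replace $y$ by $\bar y$ there and move its ends to $a,b$. The optimality of $\gamma_{ab}$ gives

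$$J_V(y)\geq J_V(\gamma_{ab})+\tfrac12\int_{-1}^1|\dot y-\dot{\bar y}|^2-C\sigma^2.$$

Put $\mu(t)=\min_\ell|y(t)-\ell(t)|$. On $I$ we have $\mu(t)\le C\rho_\Lambda(t,y(t))$. Therefore

$$\int_{-1}^1|\dot y-\dot{\bar y}|^2+\int_I\mu^p\le C\sigma^2.\tag{3.5}$$

*Step 3. The arc stays near one line.* By (3.5), the set $W=\{t\in I:\mu(t)\geq\omega/4\}$ has measure at most $C\sigma^{2-p}\tau^{-p}$. This tends to zero faster than any power of $1/k$.

So for one line $\ell$ we have $|y-\ell|<\omega/4$ on a subset of $I$ of measure at least $\tau/(2N)$. Since $|y-\bar y|\le C\sigma$, the slopes of $\ell$ and $\bar y$ differ by at most $C\sigma N/\tau$. Hence $u=y-\ell$ satisfies $\int_I|\dot u|^2\le C(\sigma N/\tau)^2$.

A passage of $|u|$ between $\omega/4$ and $\omega/2$ in $I$ would thus take a time at least $c\tau^4/N^2$. During this passage $\mu=|u|$, so all that time would lie in $W$. This is impossible for large $k$. Therefore $|y-\ell|<\omega/2$ on $I$.

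*Step 4. Perturbations.* Fix $k$ so large that the above holds and $\omega^{1-p/2}\le\tau/A$, with $A$ as in Lemma 1.6.

By (1.1), a $\psi$-optimal arc on $[-3,3]$ with ends in $\{|y|\le R\}$ stays within $9\varepsilon/2<1$ of its chord, hence in $\{|y|<2R\}$. The argument for (1.2) then shows that any uniform limit of arcs as in (ii), with $\delta\to0$, is $\psi$-optimal.

By compactness and Step 3, for small $\delta$ each arc as in (ii) satisfies $|y-\ell|<\omega$ on $I$ for one of the lines. Take also $\delta\le c_1/2$. By Lemma 1.6, $y=\ell$ at the midpoint of $I$. These $N$ points form $P$. ∎

## 4. Costs above the threshold.

We prove Theorem 2.2. Averaging along straight lines gains half a derivative in mean square [7]. We extend this to nearly affine families of curves by an induction on scales, in the spirit of [8]. The averages are treated as functions of a translation parameter, as in [3]. This allows an extremal to be compared with all competitors at once.

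The assumption on $p$ says that $p-\frac32>(1-\frac p2)\max(0,\frac{d-3}2)$. Fix $\varepsilon>0$ so small that $a=\frac d2+\varepsilon$ and $\nu=p-\frac32-2\varepsilon$ satisfy

$$\nu>\big(1-\tfrac p2+\varepsilon\big)\max\big(0,a-\tfrac32\big).\tag{4.1}$$

Let $M\geq8$ be a power of $2$, to be chosen. Constants $C$ are independent of $M$, while constants $C_M$ may depend on it.

Let $\lambda\geq2$, and let $f(t,y)$ be bounded and continuous, with Fourier spectrum in $y$ contained in $\{\lambda/2\le|\xi|\le2\lambda\}$. For a curve $y$ and intervals $I,I'$ define

$$T^y_{I'}(u)=\int_{I'}f(t,y(t)+u)\,dt,\qquad|T|_\lambda^2=\int_{\mathbb R^d}\frac{|T(Mu/\lambda)|^2}{(1+|u|)^{2a}}\,du,\qquad N(y,I)=\sup_{I'\subset I}|T^y_{I'}|_\lambda.$$

Time integrals are restricted to the domain of $y$. Put $S_f(y)^2=\sum_IN(y,I)^2$, the sum being over all $M$-adic intervals $I\subset[0,1]$ of length greater than $1/(M\lambda)$, including $[0,1]$.

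Translation by $h$ multiplies $|T|_\lambda$ by at most $(1+\lambda|h|/M)^a$. Each $T=T^y_{I'}$ is reproduced by convolution with a Schwartz kernel at scale $1/\lambda$. Hence $|\nabla T|_\lambda\le C\lambda|T|_\lambda$, and $|\nabla^iT(0)|\le C_M\lambda^i|T|_\lambda$ for $i\le2$. The identity

$$T^{y+w}_{[s,s']}=T^y_{[s,s']}(\cdot+w(s'))-\int_s^{s'}\big\langle\nabla T^y_{[s,t]}(\cdot+w(t)),\dot w(t)\big\rangle dt$$

now gives

$$N(y+w,I)\le C\Big(1+\frac\lambda M\sup_I|w|\Big)^a\Big(1+\lambda\int_I|\dot w|\Big)N(y,I).\tag{4.2}$$

For an absolutely continuous $b$ put $\|b\|_I=\sup_I|b|+\int_I|\dot b|$. An integration by parts gives

$$\Big|\int_I\nabla^if(t,y)\,b(t)\,dt\Big|\le C_M\lambda^iN(y,I)\,\|b\|_I,\qquad i=0,1,2.\tag{4.3}$$

**(4.4) Lemma.** *Let $\mu$ be a measure on a family of $C^1$ curves $y:[0,t_y]\to\mathbb R^d$, $t_y\le1$. Assume that for each $s$ the points $(y(s),\dot y(s))$ of the curves defined at $s$ lie in a set of diameter at most $C_0$, and that their distribution under $\mu$ is dominated by Lebesgue measure. Assume also that the difference $w$ of any two curves satisfies*

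$$|\dot w(t)-\dot w(s)|\le M^{-1}\big(|w(s)|+|\dot w(s)|\big)\tag{4.5}$$

*for $s\le t$ in their common domain. If $M$ is large in terms of $d$ and $\varepsilon$, then*

$$\int S_f^2\,d\mu\le C_M\lambda^{2\varepsilon-1}\sup|f|^2,$$

*where $C_M$ may also depend on $C_0$.*

*Proof.* Let $I=[s,s+\tau]$ be $M$-adic. Divide the curves defined at $s$ into *cells*, according to the unit lattice cube containing $\Pi(y)=(\lambda y(s)/M,\ \lambda\tau\dot y(s))$. Set

$$Z(I)=\tau^{-d}\sum_{\text{cells}}\ \sup_{y\in\text{cell}}N(y,I)^2.$$

The assumption on $\mu$ gives

$$\int N(y,I)^2d\mu\le M^d\lambda^{-2d}Z(I).\tag{4.6}$$

Let $I_1,\dots,I_M$ be the subintervals of $I$ of the next generation. We claim that

$$Z(I)\le C\log^2M\ \sum_jZ(I_j).\tag{4.7}$$

Select in each nonempty cell a curve attaining half of the supremum. Group the cells into *blocks* of $M^d$ cells, having the same position cube and with velocity cubes filling a cube of side $M$. In each block let $y$ be a selected curve with the largest $t_y$, and call it the leader. Put

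$$y_{z,v}(t)=y(t)+\frac M\lambda\Big(z+\frac{t-s}\tau v\Big),\qquad\text{so that}\quad\Pi(y_{z,v})=\Pi(y)+(z,Mv).$$

Let $\tilde y$ be a selected curve of the block. The pairs $(z,v)$ for which $\Pi(y_{z,v})$ lies in the cube of $\tilde y$ form a subset of $[-1,1]^{2d}$ of measure $M^{-d}$. These subsets are disjoint. For such $(z,v)$, (4.5) shows that $w=\tilde y-y_{z,v}$ satisfies $|w|\le CM/\lambda$ and $|\dot w|\le C/(\lambda\tau)$ on its domain in $I$. By (4.2),

$$M^{-d}\sum_{\tilde y}N(\tilde y,I)^2\le C\int|\zeta(z,v)|^2N(y_{z,v},I)^2\,dz\,dv.\tag{4.8}$$

Here $\zeta$ is a fixed Schwartz function with spectrum in the unit ball and $|\zeta|\geq1$ on $[-1,1]^{2d}$.

For fixed $u$, the function $(z,v)\mapsto T_{I_j}^{y_{z,v}}(u)$ has spectrum in

$$\big\{M(\xi,\sigma\xi):\ \tfrac12\le|\xi|\le2,\ \ (j-1)/M\le\sigma\le j/M\big\}.$$

The unit neighborhoods of these sets have bounded overlap, since a point of such a neighborhood determines $\sigma$ to within $16/M$. Apply Plancherel's theorem in $(z,v)$ and then integrate in $u$. For every union $I'$ of consecutive intervals $I_j$ we obtain

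$$\int|\zeta|^2|T_{I'}^{y_{z,v}}|_\lambda^2\le C\sum_{I_j\subset I'}\int|\zeta|^2N(y_{z,v},I_j)^2\le C\sum_{I_j\subset I'}N(y,I_j)^2.$$

The last inequality follows from (4.2), because $\lambda\int_{I_j}|\dot y_{z,v}-\dot y|\le|v|$.

Every subinterval of $I$ consists of $O(\log M)$ dyadic unions of intervals $I_j$ and at most two pieces of such intervals. Each $I_j$ belongs to $O(\log M)$ dyadic unions. By the Cauchy–Schwarz inequality, the right-hand side of (4.8) is therefore at most $C\log^2M\sum_jN(y,I_j)^2$.

It remains to sum over the blocks. Let $s_j$ be the left end of $I_j$. Since $M\geq8$, (4.5) implies

$$|w(s)|+\tau|\dot w(s)|\le C\big(|w(s_j)|+\tau|\dot w(s_j)|\big)$$

for the difference of two curves defined at $s_j$. If they lie in the same cell of $I_j$, the right-hand side is at most $CM/\lambda$. Hence a cell of $I_j$ contains at most $C$ leaders. This proves (4.7).

Choose $M$ with $C\log^2M\le M^\varepsilon$. In the last generation, $1/(M\lambda)<\tau\le1/\lambda$. There each interval has at most $C_M\lambda^d$ nonempty cells, and $N(y,I)\le C\tau\sup|f|$. The sum of $Z(I)$ over this generation is thus at most $C_M\lambda^{2d-1}\sup|f|^2$.

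By (4.7), the sum over any earlier generation is at most $C_M\lambda^{2d-1+\varepsilon}\sup|f|^2$. There are $O(\log\lambda)$ generations, so (4.6) gives the result. ∎

From now on $M$ is fixed and is absorbed into the constants.

*Proof of Theorem 2.2.* Assume first that $e=\sup_t\|\nabla\varphi(t,\cdot)\|_{C^{p-1}}$ is at most a small constant $e_0$, to be chosen. Take a Littlewood–Paley decomposition in $y$,

$$\varphi=f_1+\sum_{\lambda=2,4,\dots}f_\lambda,\qquad|\nabla f_1|+|\nabla^2f_1|\le Ce,\qquad|f_\lambda|\le Ce\lambda^{-p}.$$

Let $\tilde\varphi$ be a partial sum. No constant below depends on which one is taken.

Consider the solutions of $\ddot y=\nabla\tilde\varphi(t,y)$ on $[0,1]$ whose data at time $1/2$ lie in a given unit cube of $\mathbb R^{2d}$. Let $\mu$ be Lebesgue measure on these data. The flow preserves Lebesgue measure, and $|\ddot y|\le Ce\le1$.

*Step 1. Most extremals have small averages.* The quantity

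$$\Sigma(y,t)=\sum_{\lambda\geq2}\lambda^{4+2\nu}S_{f_\lambda}(y|_{[0,t]})^2,$$

summed over the frequencies of $\tilde\varphi$, is continuous, nondecreasing in $t$, and zero at $t=0$. Stop each solution at the largest time $t_y\le1$ with $\Sigma(y,t_y)\le e_0^2$. The stopped curves satisfy

$$S_{f_\lambda}(y)\le e_0\lambda^{-2-\nu}.\tag{4.9}$$

We verify (4.5). Let $y$ and $y+w$ be two stopped curves defined on $I=[s,t]$, and put $r=\|w\|_I$. For $\lambda\geq2$ and every interval $I'\subset I$,

$$\Big|\int_{I'}\big[\nabla f_\lambda(\cdot,y+w)-\nabla f_\lambda(\cdot,y)\big]\Big|\le Ce_0\lambda^{-\nu}r.$$

If $\lambda r\le1$, this follows from the mean value formula, (4.2), (4.9) and (4.3) with $i=2$. If $\lambda r>1$, apply (4.3) with $i=1$ and (4.9) to each curve separately. The term $f_1$ contributes at most $Cer$.

Thus $\Delta=\sup_I|\dot w-\dot w(s)|$ is at most $Ce_0r$. Since $r\le|w(s)|+2|\dot w(s)|+2\Delta$, (4.5) holds for small $e_0$.

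Lemma 4.4 now gives

$$\int\Sigma(y,t_y)\,d\mu\le Ce^2\sum_\lambda\lambda^{4+2\nu+2\varepsilon-1-2p}=Ce^2\sum_\lambda\lambda^{-2\varepsilon}\le Ce^2.$$

If $t_y<1$, then $\Sigma(y,t_y)=e_0^2$. Hence $t_y=1$ outside a set of measure at most $Ce^2/e_0^2$.

*Step 2. An extremal with $t_y=1$ is optimal.* Let $y+w$ be a $\tilde\varphi$-optimal arc with the same ends, and put $r=\|\dot w\|_{L^2}$. By (1.1) we have $r\le1$, and clearly $\|w\|_{[0,1]}\le2r$. The Euler equation for $y$ gives

$$J_{\tilde\varphi}(y+w)-J_{\tilde\varphi}(y)=\tfrac12r^2+\sum_\lambda R_\lambda,$$

where

$$R_\lambda=\int_0^1\big[f_\lambda(t,y+w)-f_\lambda(t,y)-\langle\nabla f_\lambda(t,y),w\rangle\big]dt.$$

We have $|R_1|\le Cer^2$. If $\lambda\geq2$ and $\lambda r\le1$, Taylor's formula with (4.2), (4.3) and (4.9) gives $|R_\lambda|\le Ce_0\lambda^{-\nu}r^2$.

Let $\lambda r>1$. By (4.3) and (4.9), the last two terms of $R_\lambda$ are again at most $Ce_0\lambda^{-\nu}r^2$. For the first term we distinguish two cases.

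If $\lambda r\geq\lambda^{1-p/2+\varepsilon}$, the first term is at most $Ce\lambda^{-p}\le Ce\lambda^{-2\varepsilon}r^2$.

Otherwise divide $[0,1]$ into $M$-adic intervals $I$ of length $\tau$, with $1/(M\lambda r)<\tau\le1/(\lambda r)$. They occur in $S_{f_\lambda}$ because $r\le1$. By (4.2), (4.3), (4.9) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\Big|\int_0^1f_\lambda(t,y+w)\,dt\Big|&\le C(\lambda r)^a\sum_I\Big(1+\lambda\int_I|\dot w|\Big)N(y,I)\\&\le C(\lambda r)^a\big(\tau^{-1}+\lambda^2\tau r^2\big)^{1/2}S_{f_\lambda}(y)\\&\le Ce_0\,r^2(\lambda r)^{a-3/2}\lambda^{-\nu}.\end{aligned}$$

By (4.1), the last expression is at most $Ce_0r^2$ times a fixed negative power of $\lambda$.

Summing, $\sum|R_\lambda|\le Ce_0r^2\le r^2/4$ for small $e_0$. Since $y+w$ is optimal, $r=0$. Hence $y$ is optimal.

*Step 3. Limit and scaling.* Fix $e_0$. For each partial sum, the data of optimal arcs fill the cube up to measure $Ce^2$. The data having this property for infinitely many partial sums therefore also fill it up to measure $Ce^2$. For such data a subsequence of the arcs converges in $C^1$, and the limit is $\varphi$-optimal by (1.2).

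For a general $\varphi\in E_p$, apply this to $\varphi(t_0+h(t-\frac12),hy)$, for which $e=O(h)$. The dilation preserves optimality and velocities. Consider a product of a cube of side $h$ in position and a unit cube in velocity. All but a proportion $O(h^2)$ of its points are the data at $t_0$ of a $\varphi$-optimal arc on $[t_0-h/2,t_0+h/2]$. Letting $h\to0$ proves the first assertion.

The set $\mathrm{Opt}(\varphi)$ is $\sigma$-compact by (1.2), so the second assertion follows from Fubini's theorem. ∎
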